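# Adjacency Cycles in Multi-Component One Variable TPTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Satisfiability of one variable Timed Propositional Temporal Logic (1-TPTL) with until and since is undecidable. Krishna, Madnani, Nag and Pandya recovered decidability over finite timed words by requiring all adjacent timing constraints to point in the same direction. We show that, when a behaviour has several components, what matters is the total delay around cycles of such constraints.

We interpret 1-TPTL pointwise over tuples of timed words with strictly increasing timestamps. Until and since move within one component, while timing constraints may relate any two. An adjacent constraint gives an edge between components, weighted by its integer constant. Every weighted graph thus defines a boolean closed logic, in which non-adjacent constraints remain unrestricted.

We classify satisfiability for all these logics, over finite and over time-divergent infinite behaviours. If every directed cycle has weight zero, both problems are EXPSPACE-complete or both are 2EXPSPACE-complete. If non-zero cycles exist and all have the same sign, the finite problem is decidable but not primitive recursive. The infinite problem is then $\Pi^0_1$-complete for positive cycles and $\Sigma^0_1$-complete for negative ones. If both signs occur, the two problems are $\Sigma^0_1$-complete and $\Sigma^1_1$-complete. All lower bounds hold for open formulae.

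## 1 Introduction

Metric Temporal Logic (MTL) attaches time intervals to the until and since modalities. With both modalities and punctual intervals $[d,d]$, its satisfiability problem is undecidable [3]. Banning punctual intervals gives an EXPSPACE-complete logic [2]. Banning since gives a logic that is decidable over finite timed words [18], but not over infinite ones [17].

TPTL [4] instead stores a timestamp in a variable $x$ and later compares it with the current time $T$. Here the counterpart of punctuality is *adjacency*: the use of one constant as both a lower and an upper bound under the same freeze quantifier. Krishna, Madnani, Mazo and Pandya [11] proved that 1-TPTL is EXPSPACE-complete when adjacency occurs only at $0$. Krishna, Madnani, Nag and Pandya [12] proved that open constraints do not make adjacency harmless. They also proved decidability over finite words for *partially adjacent* formulae, whose adjacent constants are all non-negative or all non-positive.

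Partial adjacency excludes a basic use of exact timing, the delay line: an acknowledgement occurs at time $t+5$ if and only if a request occurs at time $t$. This property looks both forwards and backwards. Suppose, however, that requests and acknowledgements belong to different components. Shifting the second component by five time units turns both constants into $0$. So the direction of a single constraint is not intrinsic. The sum of the constants around a cycle of components is.

We make two contributions.

1. We classify satisfiability for every weighted graph of permitted adjacent constraints between components (Theorem 2.2). Over finite behaviours, it is decidable exactly when there are no two cycles of opposite sign. Over infinite behaviours, it is decidable exactly when every cycle has weight zero. The two directions of time give different degrees of undecidability. Restricting to open formulae changes none of this.

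2. Graphs whose cycles all have weight zero yield boolean closed logics that are decidable in 2EXPSPACE over infinite behaviours. Along the edges of such a graph, past and future punctual constraints may be nested and asserted forever, with no bound on the event rate. These logics include the delay line, which no partially adjacent formula expresses (Proposition 4.8).

Throughout, the semantics is pointwise, constants are integers, and timestamps strictly increase within each component.

Earlier ways of admitting punctuality over infinite words bound the event rate [22], restrict to safety properties [18], or limit where punctual subformulae occur [5, 10]. Communicating machines have been classified by topology [6, 7]. There the frontier depends on the shape of the network and the kinds of channels, whereas ours depends on the numerical delays.

Shifting components is the retiming of Leiserson and Saxe [14]; see [15] for the same idea in dynamical systems. Over finite behaviours, three of our upper bounds (the balanced, positive and negative cases below) also follow by combining retiming with [11, 12]. The 2EXPSPACE bound does not, since in that case no shift makes all adjacent constants zero. Other borrowed techniques are credited where they are used.

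## 2 Preliminaries

Let $V$ be a finite set of *components*, each with its own propositions. A *timed word* is a non-empty sequence of events. An event consists of a possibly empty set of propositions and a real timestamp. Timestamps strictly increase, and they diverge if the word is infinite. We often identify an event with its timestamp.

A *behaviour* $\rho=(\rho_v)_{v\in V}$ has one timed word per component. It is *finite* if all its words are finite, and *infinite* if all are infinite.

### 2.1 Multi-Component 1-TPTL

The formulae of component $v$ are given by

$$\varphi::=a\mid\top\mid T-x<c\mid T-x\le c\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\,\mathsf U\,\varphi\mid\varphi\,\mathsf S\,\varphi\mid x.\varphi\mid x.@_w\psi .$$

Here $a$ is a proposition of $v$, the constant $c\in\mathbb Z$ is written in binary, and $\psi$ is a formula of component $w$. The two timing constraints are called *guards*.

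A formula of $v$ is evaluated at an event of $\rho_v$, given a value for $x$. The symbol $T$ denotes the current timestamp, and $\mathsf U,\mathsf S$ are the strict until and since on $\rho_v$. The formula $x.\varphi$ sets $x$ to the current timestamp and evaluates $\varphi$ at the current event. The formula $x.@_w\psi$ sets $x$ in the same way and evaluates $\psi$ at the first event of $\rho_w$.

We use the usual derived operators $\Diamond,\Box,\boxminus$, the non-strict versions $\Diamond^{ns},\Box^{ns}$, and constraints $T-x\in I$. A formula is *closed* if every guard lies under a freeze quantifier. For closed $\psi$, put

$$\Diamond^w_I\psi\;=\;x.@_w\Diamond^{ns}(T-x\in I\wedge\psi).$$

The interval $I$ may contain negative numbers.

A *specification* is a closed formula, evaluated at the first event of its component. Using $x.@_w$, we freely combine specifications of different components. As in [12], a specification is *open* if its guards under an even number of negations use $<$ and its other guards use $\le$.

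This logic embeds in ordinary 1-TPTL: merge the words, label each event with its components, and relativize the modalities.

### 2.2 Adjacency Graphs

A subformula $x.\psi$ or $x.@_w\psi$ is a *block* with *body* $\psi$. A guard belongs to the innermost block containing it. It is positive or negative according to the parity of the number of negations above it in that block. An integer $d$ is an *adjacency point* of a block if the block has both a positive and a negative guard with constant $d$.

A *graph* is a finite set of weighted edges $(u,d,v)\in V\times\mathbb Z\times V$ containing all loops $(v,0,v)$. Besides these loops, the graph $G(\varphi)$ has an edge $(u,d,v)$ whenever a block of component $u$ has a body of component $v$ and adjacency point $d$. In particular, $\Diamond^v_I$ contributes an edge only if $I$ is punctual.

Let $\mathsf{TPTL}[G]$ be the set of specifications $\varphi$ with $G(\varphi)\subseteq G$. It is closed under boolean operations. With one component, partial adjacency says that all weights are non-negative or all are non-positive.

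A *walk* may traverse edges in either direction, and an edge traversed backwards contributes the negative of its weight. A *cycle* traverses all its edges forwards. Every graph belongs to exactly one of five classes:

- *balanced*: every closed walk has weight $0$;
- *neutral*: every cycle has weight $0$, but the graph is not balanced;
- *positive*: some cycle has positive weight and none has negative weight;
- *negative*: some cycle has negative weight and none has positive weight;
- *mixed*: there are cycles of both signs.

**Example 2.1.** The delay line from $u$ to $v$ is

$$\Box^{ns}(\mathit{req}\to\Diamond^v_{[5,5]}\mathit{ack})\ \wedge\ \Box^{ns}(\mathit{ack}\to\Diamond^u_{[-5,-5]}\mathit{req}).$$

Its graph is balanced. Now require a third component $w$ to log each request and each acknowledgement exactly one time unit later. This adds $(u,1,w)$ and $(v,1,w)$, and the graph becomes neutral. Finally, require each alarm of $w$ to have a cause in $u$ exactly $e$ units earlier. This adds $(w,-e,u)$ and creates cycles of weights $1-e$ and $6-e$. The graph is positive for $e\le1$, mixed for $2\le e\le5$, and negative for $e\ge6$.

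**Theorem 2.2.** *For every graph $G$, satisfiability of $\mathsf{TPTL}[G]$ has the following complexity.*

| $G$ | Finite behaviours | Infinite behaviours |
|---|---|---|
| balanced | EXPSPACE-complete | EXPSPACE-complete |
| neutral | 2EXPSPACE-complete | 2EXPSPACE-complete |
| positive | decidable, not primitive recursive | $\Pi^0_1$-complete |
| negative | decidable, not primitive recursive | $\Sigma^0_1$-complete |
| mixed | $\Sigma^0_1$-complete | $\Sigma^1_1$-complete |

Section 3 proves the lower bounds and Section 4 the upper bounds.

## 3 Satisfiability Checking for Open Specifications

**Theorem 3.1.** *For each fixed graph $G$, the lower bounds of Theorem 2.2 hold for the open specifications in $\mathsf{TPTL}[G]$.*

### 3.1 Counter Automata

A *counter automaton* is a nondeterministic finite automaton with finitely many counters, initially zero. Each transition increments a counter, decrements a positive counter, or tests a counter for zero. In a *gainy* run, counters may also increase spontaneously. In a *lossy* run, they may decrease spontaneously.

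*Reachability* asks for a run that ends in an accepting state. *Recurrence* asks for a run that visits accepting states infinitely often.

**Theorem 3.2.**

1. *For exact runs, reachability is $\Sigma^0_1$-hard and recurrence is $\Sigma^1_1$-hard* [8, Theorem 2.9].
2. *For gainy runs, reachability is not primitive recursive and recurrence is $\Pi^0_1$-hard* [8, Theorem 2.9].
3. *For lossy runs, reachability is not primitive recursive* [19] *and recurrence is $\Sigma^0_1$-hard* [16, 20].

### 3.2 Tracks, Links and Chains

A *track* is a fresh proposition of some component, and its events are those where it holds. Further private propositions give each of its events a *symbol*. A formula *on* a track is relativized to the events of that track. Tracks in the same component may share events. All formulae below ignore events outside the tracks, so models can be padded to make every component non-empty or infinite.

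Fix an integer $L\ge4$. A *control track* $z$, in any component $w$, has events $t_0<t_1<\cdots$. We require $t_{i+1}-t_i\in(L-1,L+1)$.

Every other track $p$ has an integer *offset* $o(p)$, and its events must satisfy $\Diamond^w_{(-o(p)-1,\,-o(p))}z$. Each $p$-event therefore lies in $t_i+o(p)+(0,1)$ for a unique $i$, called its *round*. By formulae of the same form, a $p$-event can test the label of $t_i$, and $t_i$ can demand a $p$-event with a given label in round $i$. These formulae are open and create no edges.

Let $(u,d,v)\in G$, let $p$ be a track of $u$, and let $q$ be a track of $v$. A *link* from $p$ to $q$ puts a fresh bit on the events of each track and requires the bit to alternate along $p$. The *colour* of an event consists of this bit and its symbol. Every $p$-event of colour $\gamma$ must satisfy

$$x.@_v\Diamond^{ns}\big(q\wedge\text{colour }\gamma\wedge T-x\in(d-1,d)\wedge\Box(q\to T-x>d)\big).$$

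This formula is open, and its only adjacency point is $d$. It adapts the copying formula of [12]; open encodings of this kind go back to [9].

The witness for a $p$-event $s$ is the last $q$-event before $s+d$, so it depends monotonically on $s$. Consecutive $p$-events have different colours and hence different witnesses. A link therefore gives an injection from $p$-events to $q$-events that preserves order and symbols.

Suppose $o(p)+d=o(q)+eL$ with $e\in\{-1,0,1\}$. If $s$ is in round $i$ and its witness is in round $j$, then $t_j-t_i-eL\in(-2,1)$. Since $L\ge4$, this forces $j=i+e$.

Now take a closed walk $u_0,\dots,u_m=u_0$ of weight $L$, with signed step weights $d_1,\dots,d_m$. Its *chain* has a track $p_j$ in each $u_j$. The offsets are $o(p_j)=d_1+\dots+d_j$ for $j<m$, and $o(p_m)=0$. If step $j$ is forward, we link $p_{j-1}$ to $p_j$. Otherwise we link $p_j$ to $p_{j-1}$.

Write $\mathit{out}=p_0$ and $\mathit{in}=p_m$. These two tracks lie in the same component and have offset $0$. Let $\mathit{out}_i$ and $\mathit{in}_i$ be their sets of events in round $i$.

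**Lemma 3.3.** *Every model of a chain has the following properties.*

1. *If all steps are forward, then $|\mathit{out}_i|\le|\mathit{in}_{i+1}|$.*
2. *If all steps are backward, then $|\mathit{out}_i|\ge|\mathit{in}_{i+1}|$ and $\mathit{in}_0=\emptyset$.*
3. *If each of $p_0,\dots,p_{m-1}$ has $|\mathit{in}_{i+1}|$ events in round $i$, then $\mathit{out}_i$ and $\mathit{in}_{i+1}$ carry the same word of symbols.*

*Conversely, let $t_i=iL$. Given a finite set $\mathit{out}_i\subset(iL,iL+1)$, the links can be satisfied with $\mathit{in}_{i+1}$ carrying the same word. If all steps are forward, $\mathit{in}_{i+1}$ can also have any larger size. If all are backward, it can have any smaller size.*

*Proof.* Items 1 and 2 follow by composing the injections. In item 3, all the injections are bijections.

For the converse, copy each $s\in\mathit{out}_i$ to the track $p_j$ at time

$$s+d_1+\dots+d_j+(b_j-f_j)\varepsilon .$$

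Here $b_j$ and $f_j$ count the backward and forward steps among the first $j$. Choose $\varepsilon>0$ so that $m\varepsilon$ is smaller than all distances between points of $\mathit{out}_i\cup\{iL,iL+1\}$. Every copy then lies in the intended round. In each link of weight $d$, the copy of a source event $s'$ lies at $s'+d-\varepsilon$ and is its witness. Let the bits alternate along each source track, and copy them to the witnesses.

In a forward chain, $\mathit{in}$ is the source of no link, so events can be added to it outside the intervals $[s'+d-\varepsilon,s'+d]$. In a backward chain, $\mathit{out}$ is the source of no link, so we may copy only a subset of it. ∎

### 3.3 Proof of Theorem 3.1

**(1) Positive, negative and mixed graphs.** Repeating a positive cycle gives a forward chain. Repeating a negative cycle in reverse gives a backward chain. If both exist, choose the repetitions so that they have the same weight $L\ge4$.

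Given a counter automaton, let the control track spell a path through its transitions from the initial state. The path must end in an accepting state in the finite case, and visit accepting states infinitely often in the infinite case. For each counter, take a fresh copy of each available chain.

In such a copy, call an event *new* if it satisfies $\mathit{out}\wedge\neg\mathit{in}$, and *spent* if it satisfies $\mathit{in}\wedge\neg\mathit{out}$. We require the following.

- A round has a new event exactly if it increments the counter, and a spent event exactly if it decrements the counter.
- A round has at most one new event, expressed by $\Box^{ns}(\mathit{new}\to x.\Box(\mathit{new}\to T-x>1))$. The same holds for spent events.
- No $\mathit{in}$-event belongs to a round that tests the counter for zero.

The first and last conditions use only the tests and demands of Section 3.2. The specification is therefore open and belongs to $\mathsf{TPTL}[G]$.

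In a model, transition $i$ is enabled at the value $|\mathit{in}_i|$ and changes it to $|\mathit{out}_i|$. By Lemma 3.3, the forward chains describe a gainy run and the backward chains describe a lossy run.

Suppose both chains are present, and mark them by $+$ and $-$. Let $c_i$ be the number of increments minus the number of decrements before transition $i$. Induction gives

$$|\mathit{in}^-_i|\le c_i\le|\mathit{in}^+_i|.$$

Hence $c_i\ge1$ at every decrement and $c_i=0$ at every zero test. The control track thus spells an exact run.

Conversely, Lemma 3.3 builds a model, round by round, from any run of the appropriate kind. In the finite case we first add decrementing loops at accepting states. The run can then end with zero counters, leaving nothing to copy from the last round. Theorem 3.2 now gives the last three rows.

**(2) EXPSPACE-hardness for every graph.** On one track, let bits $a_1,\dots,a_n$ count cyclically from $0$ to $2^n-1$. Call their value the *address*, and call each full count a *group*. At an event after the frozen one, the open formula

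$$[\chi]=\boxminus(T-x<0\vee T-x>0\vee\chi)$$

says that $\chi$ held at the frozen event. Following the address comparison of [13], put

$$\mathit{same}=\bigwedge_j\big((a_j\wedge[a_j])\vee(\neg a_j\wedge[\neg a_j])\big),\qquad \mathit{diff}=\bigvee_j\big((a_j\wedge[\neg a_j])\vee(\neg a_j\wedge[a_j])\big).$$

The formula

$$\mathit{Pass}(b)=x.\big(\Box\,\mathit{diff}\ \vee\ \mathit{diff}\,\mathsf U\,(\mathit{same}\wedge b)\big)$$

says that the next event with the same address, if there is one, satisfies $b$. It is open and uses only a loop of weight $0$.

Let the groups be configurations of a deterministic Turing machine with $2^n$ tape cells. An LTL formula determines the next symbol of each cell from that cell and its neighbours, and $\mathit{Pass}$ enforces this symbol in the next group. LTL also says that the first group is initial and that there is a last group, which is complete and accepting. This is a polynomial reduction.

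**(3) 2EXPSPACE-hardness for neutral graphs.** Give each event a further bit, so that each group spells a number below $2^{2^n}$, least significant bit first. Incrementing this number flips a bit exactly when all earlier bits of the group are $1$, which is an LTL condition. Using $\mathit{Pass}$, we can therefore make the groups count cyclically, starting at $0$ and ending at $2^{2^n}-1$.

The track then consists of *periods* of exactly $S=2^n2^{2^n}$ events, and their boundaries are LTL definable. Using two separate blocks, require consecutive events to be more than $1$ apart across a boundary and less than $1$ apart elsewhere. Every non-empty round of the track now has exactly $S$ events.

A neutral graph has a closed walk of non-zero weight. Reversing it if necessary and repeating it gives a chain with $L\ge4$. Impose the preceding construction on every track of this chain, and require the following.

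- There are finitely many rounds, and at least two.
- The tracks $p_0,\dots,p_{m-1}$ occupy exactly the rounds other than the last. The track $p_m$ occupies exactly those other than the first.
- In every intermediate round, $\mathit{in}$ and $\mathit{out}$ mark the same events.

By Lemma 3.3, $\mathit{out}_i$ and $\mathit{in}_{i+1}$ carry the same word of length $S$.

Take a deterministic Turing machine with $S$ tape cells. Require $\mathit{out}_0$ to be its initial configuration and the last $\mathit{in}_i$ to be accepting. In intermediate rounds, require $\mathit{out}_i$ to be the successor of $\mathit{in}_i$. This is an LTL condition, because both words lie on the same events. Every model describes an accepting computation, and Lemma 3.3 turns an accepting computation into a model. ∎

## 4 Satisfiability Checking for Arbitrary Specifications

**Theorem 4.1.** *The upper bounds of Theorem 2.2 hold even when $G$ is part of the input and ranges over the stated class.*

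Fix a specification $\varphi$ of size $n$, and fix whether behaviours are finite or infinite. We may take $G=G(\varphi)$ and $|V|\le n$. Below, *exponential* means $2^{\mathrm{poly}(n)}$.

The proof shows that non-adjacent constraints cannot detect certain deletions of events. When all cycles have weight zero, this bounds the number of events needed per time unit. When the cycles have one sign, it lets us splice behaviours along a well-quasi-order.

### 4.1 Flattening and Retiming

A *rule* $r=(u,A,v,\psi)$ consists of components $u,v$, a propositional formula $A$ of $u$, and a freeze-free formula $\psi$ of $v$. Its *anchors* are the events of $u$ that satisfy $A$. The rule says that every anchor satisfies $x.@_v\psi$.

To turn $\varphi$ into rules, first rewrite each block $x.\psi$ of component $v$ as $x.@_v\Diamond^{ns}(T-x=0\wedge\psi)$. This uses only the loop $(v,0,v)$. Next, working from the inside out, replace each block $x.@_v\psi$ of component $u$ by a fresh proposition $b$, and add the rules $(u,b,v,\psi)$ and $(u,\neg b,v,\neg\psi)$. The remaining guard-free formula gives one more rule, with $A=\top$.

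The models of these rules are the models of $\varphi$ labelled with the truth values of its blocks. The graph is unchanged.

**Lemma 4.2.** *Preserving satisfiability, we may assume that all weights are non-negative if there is no negative cycle, non-positive if there is no positive cycle, and zero if the graph is balanced.*

*Proof.* Given $\pi:V\to\mathbb Z$, add $\pi(v)$ to all timestamps of each component $v$. In every rule from $u$ to $v$, replace each constant $c$ by $c+\pi(v)-\pi(u)$. This gives a bijection between models and preserves the weights of closed walks.

If there is no negative cycle, let $-\pi(v)$ be the least weight of a directed path, possibly empty, ending in $v$. Every edge $(u,d,v)$ satisfies $-\pi(v)\le-\pi(u)+d$, so its new weight is non-negative. If there is no positive cycle, use the greatest weight instead. For a balanced graph, fix a root in each connected part and let $-\pi(v)$ be the weight of any walk from the root to $v$. In all cases the constants remain exponentially bounded. ∎

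### 4.2 Views and Readings

Let $K\ge1$ bound the absolute values of the constants. *Cell* $k$ is the interval $[k,k+1)$. A behaviour is *normal* if all its timestamps are non-integers greater than $K$. Every model has a normal translate, which is again a model.

For a rule $r=(u,A,v,\psi)$, regard the guards as propositions. Then $\neg\psi$ is an LTL formula with past. It has a nondeterministic automaton $B_r$ of exponential size, with finite or Büchi acceptance as appropriate.

If $c$ is not an adjacency point of $r$, all guards with constant $c$ have the same polarity. There is thus one direction, false to true or true to false, in which switching these guards at any positions preserves $\neg\psi$. Close the transitions of $B_r$ under all such switches. Its language does not change.

The *profile* of a finite input word is a matrix indexed by states of $B_r$. Entry $(p,q)$ is $0$ if the word labels no path from $p$ to $q$. It is $2$ if some such path enters an accepting state, and $1$ otherwise. Profiles compose under concatenation, and we order them entrywise.

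For an untimed word $w$ of component $v$, let $[w]_{r,y}$ be its profile when all guards are evaluated with $T-x=y$. The *type* $h(w)$ records whether $w$ is empty, together with $[w]_{r,y}$ for all rules into $v$ and all $y\in\frac12\mathbb Z$ with $|y|\le K+1$. The map $h$ is a morphism into a finite monoid. A type takes exponentially many bits, so the number $M$ of types is at most doubly exponential.

A time $s$ splits the word of $v$ in the cell of $s$ into the parts $w^<,w^=,w^>$ before, at and after $s$. The *view* of $v$ at $s$ is

$$\big(h(w^<),\,w^=,\,h(w^>)\big).$$

For each integer $c$ with $|c|\le K$, the view determines the *reading*

$$R_{r,c}(s)=[w^<]_{r,c-1/2}\,[w^=]_{r,c}\,[w^>]_{r,c+1/2}.$$

This is the profile of the whole cell when $x=s-c$.

**Lemma 4.3.** *Suppose $c$ is not an adjacency point of $r$. Then $R_{r,c}$ is monotone on each cell. In particular, if $v$ has the same view at two times $s_1<s_2$ of one cell, then $R_{r,c}$ is constant on $[s_1,s_2]$.*

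*Proof.* At an event $\tau$ of the cell, $T-x=c+\tau-s$ lies in $(c-1,c+1)$ and decreases as $s$ grows. Only guards with constant $c$ change, and they change from false to true. By the closure of $B_r$, the profile can only increase or can only decrease, according to the polarity of these guards. A monotone function with equal values at both ends of an interval is constant on it. ∎

The *window* of $r$ at time $t$ is the product

$$W_r(t)=R_{r,-K}(t-K)\cdots R_{r,K}(t+K).$$

If $t$ lies in cell $k$, this is the profile of cells $k-K,\dots,k+K$ when $x=t$. In earlier cells the guards behave as for $y=-K-1$, and in later cells as for $y=K+1$.

The *summary* of cell $k$ lists the type of each component's word in that cell. It also lists, for each rule $r$, the entrywise maximum $\Omega_{k,r}$ of the windows of the anchors in that cell. The maximum is zero if there are no anchors.

**Lemma 4.4.** *There is a Büchi automaton $\mathcal C$ that reads the summaries of cells $0,1,\dots$ and accepts exactly when the behaviour they come from is a normal model. Its states take exponentially many bits, and its transitions can be checked in exponential space.*

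Here behaviours are assumed to have positive non-integer timestamps.

*Proof.* An anchor $t$ in cell $k$ violates $r$ exactly when $B_r$ has an accepting path through the following sequence: the profiles of the cells before $k-K$, then $W_r(t)$, then the profiles of the cells after $k+K$. The outer profiles are given by the cell types. A path uses just one entry of $W_r(t)$. Hence some anchor in cell $k$ violates $r$ exactly when there is such a path through $\Omega_{k,r}$.

A Büchi automaton of exponential size can guess $r$, $k$ and the path. For infinite behaviours, it asks for infinitely many entries $2$. For finite behaviours, the path is eventually constant, and it asks that this state be final.

Complement this automaton by a construction that works in space polynomial in its number of states [21]. Finally, use the types to check that the first $K$ cells are empty, and that each component has a non-empty word of the required kind, finite or infinite. ∎

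### 4.3 Charts

*Slab* $j$ consists of the cells $jK,\dots,jK+K-1$. The *chart* of several consecutive slabs lists the fractional parts of their events in increasing order. For each fractional part it has a *column*, which gives the letter occurring there, or a blank, for every cell and component. The numerical values are forgotten. This is the usual encoding by fractional parts, as in [18].

The chart of three consecutive slabs determines the summaries of the middle slab. We use this to define a transition system $\mathcal S$.

A state of $\mathcal S$ is a pair $(q,\alpha)$, where $q$ is a state of $\mathcal C$ and $\alpha$ is a chart of two slabs. There is a transition $(q,\alpha)\to(q',\alpha')$ if some chart of three slabs satisfies two conditions:

- its first two slabs have chart $\alpha$, and its last two have chart $\alpha'$;
- $\mathcal C$ has a path from $q$ to $q'$ on the summaries of its middle slab.

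The transition is *accepting* if that path can be chosen to enter an accepting state. The initial state pairs the initial state of $\mathcal C$ with the empty chart, which stands for slabs $-1$ and $0$. A state $(q,\alpha)$ is *final* if $\alpha$ is empty and $\mathcal C$ accepts from $q$ the summaries of infinitely many empty cells.

**Lemma 4.5.** *The rules have a model if and only if $\mathcal S$ has a path from its initial state with infinitely many accepting transitions. For finite behaviours, this holds if and only if a final state is reachable in an even number of steps. Successors and predecessors of regular sets of states are effectively regular, also when only accepting transitions are used.*

*Proof.* A normal model gives such a path by Lemma 4.4. Conversely, given a path, choose timestamps slab by slab. The next chart prescribes how finitely many new fractional parts are ordered among those of the previous two slabs. Density of $(0,1)$ lets us realize this order. Every cell receives finitely many events, and Lemma 4.4 shows that the result is a model.

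A finite model has only final states from some point on. Conversely, a path to a final state can be continued with empty slabs.

The charts of three slabs with given middle summaries form a regular language: a finite automaton guesses the views at each column, checks them, and computes the maxima $\Omega_{k,r}$. Restriction to two slabs is a word morphism. The last claim follows. ∎

### 4.4 Deleting and Splicing

**Lemma 4.6.** *Let $C\subseteq V$, and let $s_1<s_2$ lie in one cell. Suppose every component of $C$ has the same view at $s_1$ and $s_2$, and has no event at either time. Delete all events of $C$ in $(s_1,s_2)$. Suppose also that $t+d\notin(s_1,s_2)$ for every edge $(u,d,v)$ with $v\in C$ and every remaining event $t$ of $u$. Then all cell types, and all windows of remaining anchors, are unchanged.*

*Proof.* For $v\in C$, write its word in the cell as $w_1w_2w_3$, where $w_2$ is deleted. Equality of the views gives $h(w_1w_2)=h(w_1)$ and $h(w_2w_3)=h(w_3)$. So the cell type and all views outside $(s_1,s_2)$ are unchanged. The views inside become the view at $s_1$.

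Suppose a remaining anchor $t$ uses a reading $R_{r,c}(t+c)$ of $v$ with $t+c\in(s_1,s_2)$. By hypothesis, $c$ is not an adjacency point of $r$. By Lemma 4.3, the old reading was $R_{r,c}(s_1)$, which is also the new one. ∎

Such deletions therefore take models to models. This remains true for an infinite sequence of deletions, since each window depends on finitely many cells and each cell changes finitely often.

For splicing, annotate every column of a chart with the views of all cells and components at that column. Write $(q,\alpha)\preceq(q',\alpha')$ if $q=q'$, corresponding cell types are equal, and the annotated $\alpha$ is a subsequence of the annotated $\alpha'$.

By Higman's lemma, $\preceq$ is a well-quasi-order. Annotation is a rational function, so the upward closure of a regular set is effectively regular and its minimal elements are computable. Since types record emptiness, a state with an empty chart is comparable only with itself.

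**Lemma 4.7.** *Let $a\to b$ and $b'\to e$ be transitions of $\mathcal S$. Suppose that all weights are non-negative and $b\preceq b'$, or that all weights are non-positive and $b'\preceq b$. Then $a\to b''\to e$ for some $b''$, using the same paths of $\mathcal C$.*

*Proof.* Let the two transitions use slabs $X,Y,Z$ and $Y',Z',U'$. Choose fractional parts so that columns matched by the embedding coincide. By density, we can do this while realizing both charts of three slabs.

We compare $Y,Z$ with $Y',Z'$. At a matched column all views agree, and hence so do all readings. We claim that readings at non-adjacent constants agree everywhere.

Consider a gap between successive columns of the smaller chart, allowing the gaps that start at $0$ or end at $1$. In the smaller chart, a given cell and component have a constant view $\theta$ on this gap. The view just after the left end is determined by the view at that column, or by the cell type if the end is $0$. The same holds just before the right end. So the larger chart also has view $\theta$ near both ends of the gap. Lemma 4.3 proves the claim.

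Now form the sequence $X,Y,Z',U'$. We show that $Y$ and $Z'$ keep their summaries.

Suppose the weights are non-negative and $b\preceq b'$. Every anchor in $Y$ lies at a matched column, so replacing $Z$ by $Z'$ preserves its window. An anchor in $Z'$ reads the preceding slab only at negative constants. These are not adjacency points, so by the claim, replacing $Y'$ by $Y$ preserves its window.

In the other case, anchors in $Z'$ lie at matched columns. Anchors in $Y$ read the following slab only at positive constants, which are not adjacency points. Again all windows are preserved.

Take $b''$ to be the common control state of $b$ and $b'$, paired with the chart of $Y,Z'$. ∎

### 4.5 Proof of Theorem 4.1

**(1) Neutral graphs.** By Lemma 4.2, assume that all weights are non-negative. An edge inside a strongly connected part lies on a cycle of weight $0$, so it has weight $0$. List these parts as $C_1,\dots,C_\ell$, with no edge leading to an earlier part.

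Start from a normal model and reduce the parts in this order. Suppose every component before $C_j$ has at most $N_{j-1}$ events per cell, with $N_0=0$. Call $t+d$ *protected* if $t$ is an event of an earlier component $u$ and $(u,d,v)$ is an edge into $C_j$. A cell contains at most $P=|G|\,N_{j-1}$ protected times. They divide its interior into at most $P+1$ open intervals.

Put $\Theta=M^{2|V|}$. Suppose one of these intervals contains $\Theta$ distinct event times of $C_j$. It then contains at least $\Theta+1$ gaps free of such events. Two of these gaps give the same views for all components of $C_j$. Choose $s_1<s_2$ in them.

Lemma 4.6 applies. Edges from earlier parts meet its hypothesis because $(s_1,s_2)$ contains no protected time. Edges within $C_j$ meet it because they have weight $0$ and all events of $C_j$ in $(s_1,s_2)$ are deleted. No other edge enters $C_j$.

Repeating this in every cell leaves a model in which each component of $C_j$ has at most

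$$N_j=(|G|\,N_{j-1}+1)\,\Theta$$

events per cell. Earlier components are untouched. Consequently, a satisfiable specification has a model with at most $((|G|+1)\Theta)^{|V|}$ events per cell and component. This number is at most doubly exponential.

Restrict $\mathcal S$ to charts that obey this bound. Its states then have doubly exponential length. Guessing a path to a cycle with an accepting transition, and applying Savitch's theorem, gives a 2EXPSPACE procedure for both finite and infinite behaviours.

**(2) Balanced graphs.** Assume that all weights are $0$. By Lemma 4.3, each $R_{r,c}$ with $c\ne0$ changes at most $2|B_r|^2$ times within a cell, where $|B_r|$ is the number of states.

For a sequence of slabs, consider the step function

$$f\longmapsto\big(R_{r,c}(k+f)\big)_{k,\;r,\;c\ne0}\qquad(0<f<1),$$

where $k$ ranges over their cells. Its *sketch* is the ordered list of its values at and between its discontinuities. A sketch of three slabs has exponential length.

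Replace charts by sketches in $\mathcal S$. A transition now guesses a sketch of three slabs and summaries for the middle one. It checks that some placement of events in the middle slab has the prescribed readings and summaries. This is well defined, because a window takes its readings with $c\ne0$ from the sketch and its reading with $c=0$ from the middle slab.

The check needs only exponential space. Guess the columns one at a time, together with their views and their positions among the discontinuities. Compare the readings with the sketch, and update the maxima $\Omega_{k,r}$.

A model gives an accepting path of this system. Conversely, given such a path, first choose real positions for the discontinuities, slab by slab. Then place the events of each slab as its transition prescribes. All readings and summaries are as guessed, so the result is a model. This proves membership in EXPSPACE.

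**(3) Positive graphs.** Assume that all weights are non-negative. A *move* consists of two transitions followed by a jump to a state that is at least as large. By Lemma 4.7, a jump can be removed without changing the states one transition before and one transition after it. All jumps in a sequence of moves can therefore be removed independently, preserving accepting transitions. Jumps at initial and final states are trivial. So Lemma 4.5 also holds for sequences of moves.

The set of states reachable by moves from an upward closed set is computable. Indeed, repeatedly adding the results of one move gives an increasing sequence of effectively regular upward closed sets, and this sequence stabilizes. Testing whether the limit contains a final state decides satisfiability over finite behaviours.

For infinite behaviours we use a tree argument like the one for gainy counters in [8]. Let $\Phi(a)$ be the set of states reachable from some $a'\succeq a$ by a non-empty sequence of moves whose last move contains an accepting transition. This set is upward closed and computable. Build a tree whose root is the initial state, and in which the children of $a$ are the minimal elements of $\Phi(a)$. The tree is computable and finitely branching.

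If $\mathcal S$ has an accepting path, induction shows that every level has a node $a$ with $a\preceq b$ for some state $b$ at an even position of that path. The tree is therefore infinite. Conversely, an infinite tree has an infinite branch by König's lemma. Concatenate the moves along this branch, merging consecutive jumps by transitivity. The result contains infinitely many accepting transitions.

Thus $\varphi$ is unsatisfiable exactly when the tree is finite, and satisfiability is in $\Pi^0_1$.

**(4) Negative graphs.** Assume that all weights are non-positive, and let moves jump downwards. Lemma 4.7 again removes the jumps.

For finite behaviours, start with the final states and repeatedly add the upward closure of the two-step predecessors. This computation stabilizes, and $\varphi$ is satisfiable exactly when the result contains the initial state.

For infinite behaviours, we argue as for lossy channels [1]. Along an accepting path, infinitely many even positions end a pair of transitions of which at least one is accepting. Two of these positions carry states $b\preceq b'$, in that order.

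Conversely, suppose an initial path reaches $b$ and then $b'\succeq b$ at even positions, with an accepting transition between them. Jumping from $b'$ to $b$ repeats this segment forever, so there is a model. Such finite paths can be enumerated, and satisfiability is in $\Sigma^0_1$.

**(5) Mixed graphs.** The system $\mathcal S$ is computable for every graph. Reaching a final state is a $\Sigma^0_1$ condition. Having a path with infinitely many accepting transitions is a $\Sigma^1_1$ condition. ∎

This completes the proof of Theorem 2.2.

### 4.6 Expressiveness and Consequences

We first show that the delay line is outside the partially adjacent logic, even up to equivalence.

**Proposition 4.8.** *No partially adjacent 1-TPTL formula defines the finite timed words in which $\mathit{ack}$ occurs at $t+5$ exactly when $\mathit{req}$ occurs at $t$.*

*Proof.* Suppose such a formula exists, and flatten it over a single component. Take a model consisting of more than $M^2$ requests in one cell and their acknowledgements five cells later. Each of these two cells contains two gaps with equal views.

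If all weights are non-negative, delete the requests between two such gaps. Lemma 4.6 applies, since there are no events in earlier cells. If all weights are non-positive, delete acknowledgements instead; there are no events in later cells. In both cases we obtain a model that violates the property. ∎

Next, the two directions of time differ in the models they can force.

**Corollary 4.9.** *Over infinite behaviours, every satisfiable specification of $\mathsf{TPTL}[G]$ has a model with boundedly many events per time unit if and only if $G$ has no positive cycle.*

*Proof.* The argument of step (1) applies whenever all cycles have weight zero. For a negative graph, remove every jump in step (4) in the same way. The resulting path is ultimately periodic, so its charts have bounded length. If there is a positive cycle, use a forward chain to encode an automaton that increments forever. The specification is satisfiable, and all its models have rounds of unbounded size. ∎

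Finally, consider a *network* with one timed automaton per component. All automata start simultaneously, at an initial event that resets their clocks, and their guards compare clocks with integers. The components are connected by lines with fixed integer delays. A line from $u$ to $v$ with delay $d$ may guarantee either or both of the following.

- Every message sent at $t$ is received at $t+d$. This contributes the edge $(u,d,v)$.
- Every message received at $t$ was sent at $t-d$. This contributes the edge $(v,-d,u)$.

**Corollary 4.10.** *The problem of whether a network has an accepted behaviour satisfying $\varphi$ obeys the upper bounds of Theorem 2.2, for the graph obtained by adding these edges to $G(\varphi)$.*

*Proof.* Specify the lines as in Example 2.1. Record the transitions of each automaton by fresh propositions, and state their consistency and acceptance in LTL. A clock inequality is a block $x.(\neg\mathit{reset}\ \mathsf S\ (\mathit{reset}\wedge g))$, where $g$ is a single guard or its negation. A clock equality is a conjunction of two such blocks. The simultaneous start is expressed by $x.@_v(T-x\le0)\wedge x.@_v(T-x\ge0)$. None of these blocks has an adjacency point. ∎

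## 5 Conclusion

Partial adjacency is the one-component case of a condition on cycle weights. For the logics $\mathsf{TPTL}[G]$, this condition gives the exact decidability frontier over finite behaviours. The stronger condition that every cycle has weight zero gives the exact frontier over infinite behaviours, and also characterizes elementary complexity. Openness moves neither frontier.

We have not determined the precise fast-growing complexity for positive and negative graphs over finite behaviours. We have also not treated repeated timestamps within a component, which [12] allows.
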